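\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{automata}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bsigma}{\bar{\sigma}}
\newcommand{\btau}{\bar{\tau}}
\newcommand{\bz}{\bar{z}}
\newcommand{\cont}[2]{\langle #1 \rangle_{#2}}
\newcommand{\nego}{\mathrm{nego}}
\newcommand{\lRat}{\lambda\mathrm{Rat}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Occ}{\mathrm{Occ}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pptn}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
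\newtheorem*{rek}{Remark}
\newtheorem{ex}{Example}

\title{A Short Proof of the Effective Characterization of\\ Subgame-perfect Equilibria in Mean-payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brice, Raskin and van den Bogaard characterized the plays of subgame-perfect equilibria (SPEs) in mean-payoff games by the least fixed point of their negotiation function. They showed that this function is effectively piecewise linear, and concluded that the constrained existence problem is decidable.
We give a short proof of these results in their original setting: turn-based games on finite graphs, pure strategies, limit-inferior payoffs, and $\epsilon$-SPEs for any $\epsilon \geq 0$ (rational, for the algorithms).
The key step puts every credible punishment in a stick-and-carrot normal form, whose correctness is expressed by a linear system of polynomial size. That step relies only on the memoryless determinacy of one-dimensional zero-sum mean-payoff games.
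The same linear system gives the NP upper bound, which those authors later obtained by a separate construction.
\end{abstract}

\section{Introduction}

In a Nash equilibrium, nobody gains by changing strategy alone. When the game is sequential, such an equilibrium may rest on a threat that the players would refuse to carry out. \emph{Subgame-perfect equilibria} (SPEs) exclude this by asking for an equilibrium after every history, and \emph{$\epsilon$-SPEs} tolerate gains of at most $\epsilon$.

We consider pure strategies in turn-based games on finite graphs, where each player maximizes the limit inferior of their average weight. Such a game may have no SPE~\cite{SV03}, and Brice, Raskin and van den Bogaard~\cite{BRB21} showed how to decide whether it has one. They label each vertex with the payoff that its owner requires there. Their \emph{negotiation function} replaces each label by the payoff that the owner can secure when all threats must respect the current labels. Their main result has four parts (Theorem~2, Corollary~2, Theorem~4 and Theorem~6 in the arXiv version of~\cite{BRB21}).
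\begin{enumerate}
\item[(a)] In a prefix-independent game, the play of every $\epsilon$-SPE is consistent with the least $\epsilon$-fixed point of the negotiation function. The converse holds if optimal threats exist, a property called \emph{steady negotiation}.
\item[(b)] Mean-payoff games have that property.
\item[(c)] In mean-payoff games, the negotiation function is piecewise linear on real-valued labelings, and an expression of it is computable in doubly exponential time.
\item[(d)] For rational $\epsilon$, one can decide in doubly exponential time whether a mean-payoff game has an $\epsilon$-SPE with payoffs between given rational thresholds.
\end{enumerate}
Most of the work lies in (b)--(d), and it is caused by players who deviate infinitely often. Each deviation may be answered by a play that is bad for the deviator, while the play obtained by gluing the pieces together is good for them.

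\medskip
\noindent\textbf{Contributions.~}
We prove (a)--(d) in full, with exponential time in (c) and nondeterministic polynomial time in (d). The contribution is the proof, in which (b), (c) and (d) are all read off one normal form for threats (Theorem~\ref{thm_code}).

In that normal form, a deviation to a vertex $u$ is answered inside a set of vertices $W_u$ that depends only on $u$. The players first follow a memoryless rule for a long time (the \emph{stick}), and then a play that meets every requirement in $W_u$ (the \emph{carrot}). Fixing $W_u$ in advance separates the two things that a threat must achieve. Credibility depends only on the carrot, since a finite walk in $W_u$ changes no payoff and adds no requirement. Resistance to infinitely many deviations depends only on the stick, and involves the weights of a single player. The sticks can therefore be found by solving an ordinary zero-sum mean-payoff game, whose potential also tells us which set $W_u$ to keep for each~$u$.

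Once the sets and the sticks are chosen, the remaining conditions are non-strict linear inequalities, in which the requirements may be treated as unknowns. Their solution sets are closed, which gives (b). Projecting them gives (c). Guessing the sets and the sticks and solving one linear program gives (d).

Besides textbook linear programming~\cite{Sch86}, we use two published results, neither of which concerns subgame perfection. They are the memoryless determinacy of zero-sum mean-payoff games~\cite{EM79,GKK88}, and the description of the mean-payoff vectors of a strongly connected graph~\cite{CDEHR10}, on which the earlier proofs also rely.

\medskip
\noindent\textbf{Related works.~}
In~\cite{BRB21}, and in its journal version~\cite{BRB23}, Brice et al.\ obtain (b)--(d) through a \emph{concrete negotiation game}, whose objective combines several mean-payoff dimensions with a condition on the number of deviations. They solve it using Borel determinacy and Kopczy\'nski's half-positionality criterion~\cite{Kop06}, and then study the polytopes that describe its value.

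In~\cite{BRB22}, the same authors prove that the problem in (d) is NP-complete; Brice's thesis~\cite{Bri26a} gives a consolidated account. This is the work closest to ours. It builds on (a) and (b), uses the concrete game to bound the bit size of the least $\epsilon$-fixed point, and adds a \emph{reduced negotiation game} in order to check a guessed fixed point. The proposals in that game repeat a punishing cycle many times before following a play described by its payoffs and its set of vertices, so the shape of our threats is already present there. What we add is a direct derivation of that shape from an arbitrary threat, and its description by linear inequalities. As a result, one classical mean-payoff game replaces both the concrete and the reduced game. We need no Borel determinacy, no half-positionality criterion, no multi-dimensional game, and no separate bound on the size of the fixed point.

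For (a), we claim no new idea: our proof is a compact form of the argument by resets of~\cite{BRB21,BRB23}, included to keep the paper self-contained. We do not reprove the NP-hardness result of~\cite{BRB21}, which is independent of (a)--(d).

In~\cite{FP17}, Flesch and Predtetchinski characterize SPE plays by iterating an auxiliary zero-sum game of proposals and deviations, which is the ancestor of the negotiation games and of ours. In~\cite{Bri26b}, Brice gives a simpler negotiation function for \emph{weak} SPEs, where only finitely many deviations are allowed and the difficulty above does not arise.

Several of our ingredients are classical. Finite punishments of growing length come from the folk theorems of Aumann and Shapley~\cite{AS94} and Rubinstein~\cite{Rub94}. The terms \emph{stick and carrot} and \emph{penal code} are borrowed from Abreu~\cite{Abr86,Abr88}. Keeping, for each vertex, a representative of least potential is a standard way of removing memory from strategies, as in~\cite{EJ91}. Linear programs with one flow per player were used for Nash equilibria by Ummels and Wojtczak~\cite{UW11}.

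\medskip
\noindent\textbf{Structure of the paper.~}
Sect.~\ref{sec_background} fixes the notation and states the two results that we import. Sect.~\ref{sec_nego} recalls the negotiation function, and Sect.~\ref{sec_link} treats (a). Sect.~\ref{sec_codes} presents the normal form. Sect.~\ref{sec_analysis} deduces (b) and (c), and Sect.~\ref{sec_conclusion} deduces (d). Proofs of more than a few lines are given in the appendices.

\section{Background} \label{sec_background}

\begin{defi}[Game, play, history]
A \emph{game} $G = (\Pi, V, (V_i)_{i \in \Pi}, E, \mu)$ consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ without dead ends, a partition of $V$ into the sets $V_i$ of vertices \emph{owned} by each player, and an outcome function $\mu$. A \emph{play} is an infinite path, and a \emph{history} is a nonempty finite path. The function $\mu$ gives each play $\rho$ an \emph{outcome} $\mu(\rho) \in \R^\Pi$, whose coordinate $\mu_i(\rho)$ is the \emph{payoff} of player $i$.
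\end{defi}

We write $\Occ(\rho)$ for the set of vertices that $\rho$ visits, and $\Inf(\rho)$ for the set of those that it visits infinitely often.

\begin{defi}[Prefix-independent game, mean-payoff game]
A game is \emph{prefix-independent} if deleting a finite prefix of a play never changes its outcome. It is a \emph{mean-payoff game} if it is given by weights $\pi: E \to \Q^\Pi$, encoded in binary, with:
$$\mu_i(\rho) = \liminf_{n \to \infty} \frac{1}{n} \sum_{k=0}^{n-1} \pi_i(\rho_k \rho_{k+1}).$$
In that case, $B$ denotes the largest absolute value of a weight, so that all payoffs lie in $[-B,B]$.
\end{defi}

Every mean-payoff game is prefix-independent, and all the games in this paper are assumed to be prefix-independent.

\begin{defi}[Strategy profile, continuation, deviation]
A \emph{strategy profile} from $v$ is a map $\bsigma$ that assigns to each history from $v$ a successor of its last vertex. The \emph{continuation} $\cont{\bsigma}{h}$ is the play that starts in the last vertex of $h$ and is obtained by following $\bsigma$ once $h$ has been played.

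A play or history $\eta$ from $v$ has a \emph{deviation} at position $n$ if $\eta_{n+1} \neq \bsigma(\eta_0 \dots \eta_n)$. That deviation is \emph{by} the owner of $\eta_n$. We say that $\eta$ is \emph{compatible with $\bsigma_{-i}$} if all its deviations are by player~$i$, and we set:
$$\best_i(\bsigma) = \sup \{ \mu_i(\eta) \mid \eta \text{ is a play from $v$ compatible with } \bsigma_{-i} \}.$$
\end{defi}

\begin{defi}[$\epsilon$-SPE]
Let $\epsilon \geq 0$. A profile $\bsigma$ from $v_0$ is an \emph{$\epsilon$-SPE} if $\mu_i(\eta) \leq \mu_i(\cont{\bsigma}{h}) + \epsilon$ for every history $h = h_0 \dots h_n$ from $v_0$, every player $i$, and every play $\eta$ extending $h$ whose deviations at positions $\geq n$ are all by $i$. An \emph{SPE} is a $0$-SPE.
\end{defi}

Those plays $\eta$ are exactly the ones that $i$ can produce by changing strategy after $h$, so this is the usual definition.

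Our first imported result is about \emph{zero-sum mean-payoff games}, which we present in alternating form. Such a game has a finite set $S$ of states. Each state has a finite nonempty set of \emph{options}, and each option is a finite nonempty set of \emph{replies} $(w,s') \in \Q \times S$. In each round, \emph{Challenger} picks an option of the current state, and \emph{Prover} picks a reply $(w,s')$ in it. The round has weight $w$, and the next state is $s'$. The payoff is the limit inferior of the average weight, which Challenger maximizes and Prover minimizes.

\begin{pptn}[Memoryless determinacy and potentials~\cite{EM79,GKK88}] \label{pptn_potential}
In a zero-sum mean-payoff game, Prover has a memoryless strategy that is optimal from every state. Consequently, if she can keep the payoff at most $\alpha \in \R$ from every state, then there is a \emph{potential} $p: S \to \R$ such that every option of every state $s$ contains a reply $(w,s')$ with $w + p(s') \leq \alpha + p(s)$.
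\end{pptn}

To obtain the second sentence from the first, keep only the replies that the memoryless strategy selects. Every cycle of the resulting graph has mean weight at most $\alpha$, because Challenger can repeat it forever. We may thus define $p(s)$ as the largest sum of the quantities $w - \alpha$ along a finite, possibly empty, path from $s$.

For the second result, call a set $K \subseteq V$ \emph{strongly connected} if it induces a strongly connected subgraph with at least one edge. Let $\Out(K)$ be the set of outcomes of the plays that stay in $K$.

\begin{pptn}[{\cite[Lemma~2]{CDEHR10}}] \label{pptn_outcomes}
Let $K$ be strongly connected in a mean-payoff game, and let $H \subseteq \R^\Pi$ be the convex hull of the mean weight vectors of the simple cycles in $K$. Then $\Out(K)$ is the set of coordinatewise minima of nonempty finite subsets of $H$.
\end{pptn}

A \emph{flow} on $K$ is a probability distribution $f$ on the edges within $K$ such that, at each vertex, the incoming mass equals the outgoing mass. The flows are the convex combinations of the uniform distributions on simple cycles. Hence $H$ is the set of vectors $(\pi_j \cdot f)_{j \in \Pi}$, where $f$ is a flow and $\pi_j \cdot f = \sum_e \pi_j(e) f(e)$. One point per coordinate suffices to realize a coordinatewise minimum, so $\bz \in \Out(K)$ if and only if there are flows $(f^j)_{j \in \Pi}$ on $K$ with:
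\begin{equation} \label{eq_flows}
z_j = \pi_j \cdot f^j \leq \pi_j \cdot f^k \qquad \text{for all } j,k \in \Pi.
\end{equation}

\section{Requirements and negotiation} \label{sec_nego}

The notions of this section are those of~\cite{BRB21}.

\subsection{Requirement}

\begin{defi}[Requirement, consistency, rationality]
A \emph{requirement} is a map $\lambda: V \to \R \cup \{\pm\infty\}$. A play $\rho$ is \emph{$\lambda$-consistent} if $\mu_j(\rho) \geq \lambda(x)$ for all $j \in \Pi$ and $x \in \Occ(\rho) \cap V_j$. A profile $\bsigma$ from $v$ is \emph{$\lambda$-rational against $i$} if $\cont{\bsigma}{h}$ is $\lambda$-consistent for every history $h$ compatible with $\bsigma_{-i}$. We write $\lRat_i(v)$ for the set of those profiles.
\end{defi}

In the words of~\cite{BRB21}, the last condition says that $\bsigma_{-i}$ is $\lambda$-rational assuming $\sigma_i$. Such a profile is a credible threat against $i$: whatever $i$ has done, the play planned next meets all the requirements.

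\subsection{Negotiation}

\begin{defi}[Negotiation function]
For a requirement $\lambda$, a player $i$ and a vertex $v \in V_i$, let:
$$\nego(\lambda)(v) = \inf \{ \best_i(\bsigma) \mid \bsigma \in \lRat_i(v) \}, \qquad \text{where } \inf \emptyset = +\infty.$$
\end{defi}

Raising $\lambda$ shrinks $\lRat_i(v)$, so $\nego$ is monotone for the pointwise order. Moreover $\nego(\lambda) \geq \lambda$, because $\best_i(\bsigma) \geq \mu_i(\cont{\bsigma}{v}) \geq \lambda(v)$ whenever $v \in V_i$ and $\bsigma \in \lRat_i(v)$.

\begin{defi}[Steady negotiation]
A game has \emph{steady negotiation} if, for all $\lambda$, $i$ and $v \in V$ with $\lRat_i(v) \neq \emptyset$, the function $\best_i$ attains its infimum on $\lRat_i(v)$.
\end{defi}

\section{Link between negotiation and SPEs} \label{sec_link}

\begin{defi}[$\epsilon$-fixed point]
A requirement $\lambda$ is an \emph{$\epsilon$-fixed point} if $\lambda - \epsilon \leq \nego(\lambda) \leq \lambda + \epsilon$. Only the second inequality matters, since the first always holds.
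\end{defi}

\begin{lm} \label{lm_least}
For every $\epsilon \geq 0$, there is a least $\epsilon$-fixed point.
\end{lm}

\begin{proof}
The constant $+\infty$ is an $\epsilon$-fixed point. Let $\lambda^*$ be the pointwise infimum of all of them. Each $\epsilon$-fixed point $\lambda$ satisfies $\nego(\lambda^*) \leq \nego(\lambda) \leq \lambda + \epsilon$. Taking the infimum over $\lambda$ gives $\nego(\lambda^*) \leq \lambda^* + \epsilon$.
\end{proof}

\begin{thm}[App.~\ref{pf_spe}] \label{thm_spe}
Let $G$ be a prefix-independent game, let $\epsilon \geq 0$, and let $\lambda^*$ be the least $\epsilon$-fixed point. For every $\epsilon$-SPE $\bsigma$ from $v_0$, the play $\cont{\bsigma}{v_0}$ is $\lambda^*$-consistent. If $G$ has steady negotiation, then every $\lambda^*$-consistent play from $v_0$ is of that form.
\end{thm}

For the converse, each deviation is answered by an optimal threat. When the same player deviates again, the threat is restarted only if the requirement has strictly decreased, which cannot happen infinitely often in a row.

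\section{Penal codes} \label{sec_codes}

In Sections~\ref{sec_codes} to~\ref{sec_conclusion}, $G$ is a mean-payoff game.

\subsection{Zones}

\begin{defi}[Zone, acceptable outcome]
A \emph{zone} is a pair $(W,K)$ with $K \subseteq W \subseteq V$, such that $K$ is strongly connected and can be reached from every vertex of $W$ without leaving $W$. The zone \emph{contains} the vertices of $W$. A vector $\bz \in \R^\Pi$ is \emph{$\lambda$-acceptable} in $(W,K)$ if:
$$\bz \in \Out(K) \qquad \text{and} \qquad z_j \geq \lambda(x) \text{ for all } j \in \Pi \text{ and } x \in W \cap V_j.$$
\end{defi}

\begin{lm} \label{lm_zone}
\leavevmode
\begin{enumerate}
\item[(i)] For every play $\rho$, the pair $(\Occ(\rho),\Inf(\rho))$ is a zone, called the \emph{zone of $\rho$}. If $\rho$ is $\lambda$-consistent, then $\mu(\rho)$ is $\lambda$-acceptable in it.
\item[(ii)] If $\bz$ is $\lambda$-acceptable in $(W,K)$, then from every vertex of $W$ there is a play that stays in $W$ and has outcome $\bz$. Every such play is $\lambda$-consistent.
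\end{enumerate}
\end{lm}

\begin{proof}
(i) Some suffix of $\rho$ stays in $\Inf(\rho)$, visits each of its vertices infinitely often, and has outcome $\mu(\rho)$. Every vertex of $\Occ(\rho)$ leads to that suffix along $\rho$. (ii) Walk within $W$ to $K$, then within $K$ to the start of a play in $K$ with outcome $\bz$, and follow that play. In both items, the required inequalities hold by definition.
\end{proof}

\subsection{Stick and carrot}

\begin{defi}[Penal code] \label{defi_code}
A \emph{penal code} against player $i$ from a vertex $v$ consists of:
\begin{itemize}
\item a set $X \subseteq V$ that contains $v$ and all the successors of the vertices of $X \cap V_i$;
\item for each $u \in X$, a zone $(W_u,K_u)$ with $u \in W_u \subseteq X$;
\item for each $u \in X$, a \emph{stick} $s_u: W_u \to W_u$, which maps each vertex to one of its successors.
\end{itemize}
The code \emph{enforces $\alpha \in \R$ under $\lambda$} if there are vectors $\bz^u \in \R^\Pi$ and real numbers $p_u(x)$, for $u \in X$ and $x \in W_u$, such that for every $u \in X$:
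\begin{align}
&\bz^u \text{ is $\lambda$-acceptable in } (W_u,K_u) && \text{and } z^u_i \leq \alpha; \tag{C} \label{eq_C}\\
&\pi_i(xy) + p_u(y) \leq \alpha + p_u(x) && \text{for } x \in W_u \text{ and } y = s_u(x); \tag{S1} \label{eq_S1}\\
&\pi_i(xy) + p_y(y) \leq \alpha + p_u(x) && \text{for } x \in W_u \cap V_i \text{ and } xy \in E. \tag{S2} \label{eq_S2}
\end{align}
\end{defi}

Condition~\eqref{eq_C} provides the carrot. The other two say that, up to a change of potential, player~$i$ earns at most $\alpha$ per step while a stick is applied. This holds both when the stick is obeyed~\eqref{eq_S1} and when $i$ moves to $y$ and triggers the stick $s_y$~\eqref{eq_S2}.

\begin{thm}[App.~\ref{pf_code}] \label{thm_code}
Let $G$ be a mean-payoff game, $\lambda$ a requirement, $i$ a player, $v$ a vertex and $\alpha$ a real number. There exists $\bsigma \in \lRat_i(v)$ with $\best_i(\bsigma) \leq \alpha$ if and only if some penal code against $i$ from $v$ enforces $\alpha$ under $\lambda$.
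\end{thm}

We illustrate the two directions on the games of Figure~\ref{fig_games}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex, every state/.style={minimum size=7mm}]
\node[state] (a) at (0,0) {$a$};
\node[state, rectangle] (b) at (2,0) {$b$};
\path[<->] (a) edge node[above] {$(2,2)$} (b);
\path[->] (a) edge[loop above] node {$(0,1)$} (a);
\path[->] (b) edge[loop above] node {$(1,0)$} (b);
\node[state] (c2) at (5,0) {$c$};
\node[state] (a2) at (6.6,0) {$a$};
\node[state, rectangle] (b2) at (8.6,0) {$b$};
\node[state, rectangle] (d2) at (10.2,0) {$d$};
\path[<->] (a2) edge node[above] {$(0,3)$} (b2);
\path[->] (a2) edge (c2);
\path[->] (b2) edge (d2);
\path[->] (c2) edge[loop above] node {$(1,1)$} (c2);
\path[->] (d2) edge[loop above] node {$(2,2)$} (d2);
\end{tikzpicture}
\caption{Two games studied in~\cite{BRB21}. Player $1$ owns the round vertices and player $2$ the square ones. Unlabelled edges have weight $(0,0)$.}
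\label{fig_games}
\end{figure}

\begin{ex}
In the left-hand game, let $\lambda(a) = \lambda(b) = 1$. Against player $2$, take $X = W_u = K_u = \{a,b\}$ and $s_u(a) = s_u(b) = a$ for both values of $u$. This code enforces $1$, with $\bz^u = (1,1)$, $p_u(a) = 0$ and $p_u(b) = 1$. Hence $\nego(\lambda)(b) = 1$, and by symmetry $\lambda$ is a fixed point. The stick alone would not be credible, since applying it forever gives player $1$ the payoff $0$.
\end{ex}

\begin{ex}
In the right-hand game, suppose that $\lambda(a) = 2$, and that a code against player $2$ from $b$ enforces $\alpha$. Then $a \in X$, and~\eqref{eq_C} forces $K_a = \{d\}$, so that $W_a = \{a,b,d\}$ and $s_a(a) = b$. For $u = a$, adding~\eqref{eq_S1} for the edge $ab$ to~\eqref{eq_S2} for the edge $ba$ gives $6 \leq 2\alpha$. Hence $\nego(\lambda)(b) \geq 3$.
\end{ex}

\section{Analysis of the negotiation function in mean-payoff games} \label{sec_analysis}

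A penal code can be written down with polynomially many bits and recognized in polynomial time. In particular, there are at most exponentially many codes. For a fixed code, \eqref{eq_flows} turns \eqref{eq_C}, \eqref{eq_S1} and \eqref{eq_S2} into a rational system of non-strict linear inequalities, of polynomial size. We call it the \emph{system of the code}. Its unknowns are $\alpha$, the values of $\lambda$, and the \emph{auxiliary} unknowns: the vectors $\bz^u$, their flows, and the numbers $p_u(x)$. If $\lambda(x)$ is set to $-\infty$, the constraints $z^u_j \geq \lambda(x)$ are dropped. If it is set to $+\infty$, any such constraint makes the system infeasible.

\begin{cor} \label{cor_steady}
Every mean-payoff game has steady negotiation.
\end{cor}

\begin{proof}
Fix $\lambda$, $i$ and $v$ with $\lRat_i(v) \neq \emptyset$. Let $A$ be the set of real numbers $\alpha$ such that $\best_i(\bsigma) \leq \alpha$ for some $\bsigma \in \lRat_i(v)$. It contains $B$ and is bounded below by $-B$. By Theorem~\ref{thm_code}, it is a finite union of projections of polyhedra, so it is closed. Thus $A$ has a least element, and a profile that witnesses this element minimizes $\best_i$.
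\end{proof}

Both directions of Theorem~\ref{thm_spe} therefore apply to mean-payoff games. Eliminating the auxiliary unknowns now shows that $\nego$ is piecewise linear. As in~\cite{BRB21}, the pieces are affine, and the value $+\infty$ is allowed.

\begin{thm}[App.~\ref{pf_linear}] \label{thm_linear}
Given a mean-payoff game and a vertex $v$, one can compute in exponential time a finite family of pairs $(D_C,F_C)$, where $D_C \subseteq \R^V$ is a rational polyhedron and $F_C$ is a finite set of rational affine functions, such that for every $\lambda \in \R^V$:
$$\nego(\lambda)(v) = \min_{C \,:\, \lambda \in D_C} ~ \max_{\varphi \in F_C} \varphi(\lambda), \qquad \text{where } \min \emptyset = +\infty.$$
\end{thm}

\section{Conclusion: algorithm and complexity} \label{sec_conclusion}

An instance of the \emph{$\epsilon$-SPE constrained existence problem} consists of a mean-payoff game, a vertex $v_0$, a rational $\epsilon \geq 0$ and thresholds $\bar\beta, \bar\gamma \in \Q^\Pi$. It is positive if some $\epsilon$-SPE $\bsigma$ from $v_0$ satisfies $\bar\beta \leq \mu(\cont{\bsigma}{v_0}) \leq \bar\gamma$.

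To solve it, we guess one penal code for each vertex of finite requirement, and one zone for the equilibrium play. A single linear program then looks for all the numbers, the fixed point included.

\begin{thm}[App.~\ref{pf_np}] \label{thm_np}
In mean-payoff games, for rational $\epsilon \geq 0$, the least $\epsilon$-fixed point is computable in exponential time. The $\epsilon$-SPE constrained existence problem is in NP, hence decidable in exponential time.
\end{thm}

Theorem~\ref{thm_spe}, Corollary~\ref{cor_steady}, Theorem~\ref{thm_linear} and Theorem~\ref{thm_np} give the statements (a), (b), (c) and (d) of the introduction.

\appendix

\section{Proof of Theorem~\ref{thm_spe}} \label{pf_spe}

\noindent\textbf{Theorem~\ref{thm_spe}.} \emph{Let $G$ be a prefix-independent game, let $\epsilon \geq 0$, and let $\lambda^*$ be the least $\epsilon$-fixed point. For every $\epsilon$-SPE $\bsigma$ from $v_0$, the play $\cont{\bsigma}{v_0}$ is $\lambda^*$-consistent. If $G$ has steady negotiation, then every $\lambda^*$-consistent play from $v_0$ is of that form.}

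\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{From an $\epsilon$-SPE to an $\epsilon$-fixed point.}

For $v \in V_i$, let $\lambda(v)$ be the infimum of $\mu_i(\cont{\bsigma}{h})$ over the histories $h$ from $v_0$ that end in $v$, or $+\infty$ if there is none. A suffix of a continuation is a continuation with the same outcome, so every continuation is $\lambda$-consistent. Hence, if $h$ ends in $v \in V_i$, the profile that $\bsigma$ induces after $h$ belongs to $\lRat_i(v)$. Since $\bsigma$ is an $\epsilon$-SPE, this gives $\nego(\lambda)(v) \leq \mu_i(\cont{\bsigma}{h}) + \epsilon$. Taking the infimum over $h$ shows that $\lambda$ is an $\epsilon$-fixed point. Thus $\lambda^* \leq \lambda$, and $\cont{\bsigma}{v_0}$ is $\lambda^*$-consistent.

\item \emph{From a consistent play to a profile.}

Now write $\lambda = \lambda^*$, and let $\xi$ be a $\lambda$-consistent play from $v_0$. For each $i$ and each $u \in V_i$ with $\lambda(u) < +\infty$, steady negotiation provides $\btau^u \in \lRat_i(u)$ with $\best_i(\btau^u) \leq \lambda(u) + \epsilon$. For any other vertex $u$, let $\btau^u$ be an arbitrary profile from $u$.

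We define $\bsigma$ by induction on the length of histories. A history $h = h_0 \dots h_n$ may carry a distinguished position, its \emph{anchor}; the history $v_0$ has none. If $h$ has no anchor, it is a prefix of $\xi$, and $\bsigma$ follows $\xi$. If $h$ has anchor $k$, then $\bsigma(h) = \btau^{h_k}(h_k \dots h_n)$. A step without deviation does not affect the anchor. A deviation by a player $j$ at position $n$ makes $n$ the anchor, unless there is already an anchor $k$ with $h_k \in V_j$ and $\lambda(h_k) \leq \lambda(h_n)$, in which case $k$ is kept.

We claim that, for every history $h = h_0 \dots h_n$ from $v_0$:
\begin{enumerate}
\item[(I)] if $h$ has anchor $k$, with $h_k \in V_i$, then $\lambda(h_k) < +\infty$ and $h_k \dots h_n$ is compatible with $\btau^{h_k}_{-i}$;
\item[(II)] the play $\cont{\bsigma}{h}$ is $\lambda$-consistent.
\end{enumerate}
Property (I) implies (II), because $\cont{\bsigma}{h}$ is either a suffix of $\xi$ or the continuation of $\btau^{h_k}$ after $h_k \dots h_n$. Both hold for the history $v_0$. Assume them for $h$, and extend $h$ by one edge. If the anchor is kept, then that edge is either prescribed or chosen by the owner of $h_k$, so (I) persists. If the anchor becomes $n$, then $\lambda(h_n) < +\infty$ by (II), and the only edge after the anchor is chosen by the owner of $h_n$. So (I) holds again.

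\item \emph{That profile is an $\epsilon$-SPE.}

We have $\cont{\bsigma}{v_0} = \xi$. Let $\eta$ be a play that extends a history $h$, and in which only player $i$ deviates after $h$. We may assume that there is such a deviation; let $u \in V_i$ be the vertex where the first one occurs. Since $u$ lies on $\cont{\bsigma}{h}$, property (II) gives $\lambda(u) \leq \mu_i(\cont{\bsigma}{h})$.

After that deviation, the anchor is always at a vertex of $V_i$ whose requirement is at most $\lambda(u)$, and each change of anchor strictly lowers that requirement. As $V$ is finite, there is a last anchor $k$. By (I), the play $\eta_k \eta_{k+1} \dots$ is compatible with $\btau^{\eta_k}_{-i}$. Therefore:
$$\mu_i(\eta) \leq \best_i(\btau^{\eta_k}) \leq \lambda(\eta_k) + \epsilon \leq \lambda(u) + \epsilon \leq \mu_i(\cont{\bsigma}{h}) + \epsilon,$$
as required. \qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm_code}} \label{pf_code}

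\noindent\textbf{Theorem~\ref{thm_code}.} \emph{Let $G$ be a mean-payoff game, $\lambda$ a requirement, $i$ a player, $v$ a vertex and $\alpha$ a real number. There exists $\bsigma \in \lRat_i(v)$ with $\best_i(\bsigma) \leq \alpha$ if and only if some penal code against $i$ from $v$ enforces $\alpha$ under $\lambda$.}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{From a profile to a code.}

Let $T$ be the set of histories from $v$ compatible with $\bsigma_{-i}$, and let $X$ be the set of their last vertices. For $h \in T$, let $Z(h)$ be the zone of $\cont{\bsigma}{h}$, and let $\cZ$ be the finite set of those zones. A history of $T$ remains in $T$ when it is extended according to $\bsigma$, or along any edge that leaves a vertex of $V_i$. Hence $X$ contains $v$ and all the successors of $X \cap V_i$, and $X$ is exactly the set of vertices contained in some zone of $\cZ$. By Lemma~\ref{lm_zone}(i), each zone $Z(h)$ has a vector that satisfies~\eqref{eq_C}, namely $\mu(\cont{\bsigma}{h})$.

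Consider the zero-sum mean-payoff game whose states are the pairs $(x,Z)$ such that $Z \in \cZ$ contains $x$. In the state $(x,Z)$, Challenger has the following options.
\begin{itemize}
\item \emph{Obey.} Prover picks a successor $y$ of $x$ contained in $Z$, and the next state is $(y,Z)$.
\item \emph{Move to $y$}, available if $x \in V_i$ and $xy \in E$. Prover picks a zone $Z' \in \cZ$ that contains $y$, and the next state is $(y,Z')$.
\end{itemize}
In both cases the round has weight $\pi_i(xy)$. Prover always has a reply: every vertex of a zone has a successor in that zone, and in the second case $y \in X$.

From every state, Prover can keep the payoff at most $\alpha$ by imitating $\bsigma$. In the state $(x,Z)$, she remembers a history $h \in T$ that ends in $x$, and such that $Z$ contains all the vertices of $\cont{\bsigma}{h}$. There is one at the start: write $Z = Z(g)$ with $g \in T$, and extend $g$ according to $\bsigma$ until it ends in $x$. If Challenger obeys, she picks $y = \bsigma(h)$. If he moves to $y$, she picks $Z' = Z(hy)$. In both cases she then remembers $hy$, which preserves the invariant. The remembered histories are prefixes of a play $\eta$ compatible with $\bsigma_{-i}$, and the weights of the rounds are those of player $i$ along a suffix of $\eta$. The payoff is thus $\mu_i(\eta) \leq \alpha$.

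Let $p$ be the potential given by Proposition~\ref{pptn_potential}. For each $u \in X$, among the zones of $\cZ$ that contain $u$, choose a zone $Z_u = (W_u,K_u)$ that minimizes $p(u,Z_u)$. Set $p_u(x) = p(x,Z_u)$, and let $\bz^u$ be a vector that satisfies~\eqref{eq_C} for $Z_u$. In the state $(x,Z_u)$, the option \emph{obey} provides a successor $y \in W_u$ that satisfies~\eqref{eq_S1}; call it $s_u(x)$. If $x \in V_i$ and $xy \in E$, the option \emph{move to $y$} provides a zone $Z'$ with:
$$\pi_i(xy) + p(y,Z') \leq \alpha + p_u(x).$$
By the choice of $Z_y$, we have $p_y(y) \leq p(y,Z')$, and~\eqref{eq_S2} follows.

\item \emph{From a code to a profile.}

For $u \in X$ and $x \in W_u$, Lemma~\ref{lm_zone}(ii) gives a play $\rho^{u,x}$ from $x$ that stays in $W_u$ and has outcome $\bz^u$. The profile $\bsigma$ proceeds in \emph{phases}. The first phase begins at position $0$, in $v$, and a deviation by $i$ at position $n$ begins a new phase at position $n+1$. In a phase that begins at position $t$ in a vertex $u$, the profile applies the stick $s_u$ for $t^2$ steps, and then follows $\rho^{u,x}$ from the vertex $x$ that has been reached. That phase stays in $W_u \subseteq X$, so a deviation by $i$ leads to a vertex of $X$, and the next phase is well defined. After a deviation by another player, $\bsigma$ is arbitrary.

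After any history compatible with $\bsigma_{-i}$, the continuation stays in some $W_u$ and has outcome $\bz^u$. By Lemma~\ref{lm_zone}(ii), we have $\bsigma \in \lRat_i(v)$.

Let $\eta$ be a play compatible with $\bsigma_{-i}$. If it has a last phase, beginning in $u$, then $\mu_i(\eta) = z^u_i \leq \alpha$. So assume that all its phases are finite. For a position $n$ whose phase begins at position $t$ in the vertex $u$, set $P_n = p_u(\eta_n)$, and call $n$ \emph{early} if $n < t + t^2$. Every early position satisfies:
\begin{equation} \label{eq_step}
\pi_i(\eta_n \eta_{n+1}) \leq \alpha + P_n - P_{n+1},
\end{equation}
by~\eqref{eq_S2} if there is a deviation at $n$, and by~\eqref{eq_S1} otherwise.

For infinitely many $t$, all the positions $t, \dots, t + t^2 - 1$ are early. This is clear if all but finitely many positions are early. Otherwise, infinitely many phases contain a position that is not early, and the first position $t$ of any such phase will do. For those $t$, we bound each of the first $t$ weights by $B$, and sum~\eqref{eq_step} over the next $t^2$ positions:
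$$\frac{1}{t+t^2} \sum_{n=0}^{t+t^2-1} \pi_i(\eta_n\eta_{n+1}) \leq \frac{Bt + \alpha t^2 + P_t - P_{t+t^2}}{t+t^2}.$$
The numbers $P_n$ take finitely many values, so the right-hand side tends to $\alpha$. As $\mu_i$ is a limit inferior, we get $\mu_i(\eta) \leq \alpha$. Thus $\best_i(\bsigma) \leq \alpha$. \qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm_linear}} \label{pf_linear}

\noindent\textbf{Theorem~\ref{thm_linear}.} \emph{Given a mean-payoff game and a vertex $v$, one can compute in exponential time finitely many rational polyhedra $D_C$ and finite sets $F_C$ of rational affine functions such that $\nego(\lambda)(v) = \min_{C : \lambda \in D_C} \max_{\varphi \in F_C} \varphi(\lambda)$ for every $\lambda \in \R^V$.}

\begin{proof}
Let $C$ range over the penal codes from $v$ against the owner of $v$. Write the system of $C$ as:
$$\alpha \bar a + M \lambda + N \bar w \geq \bar b,$$
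where $\bar w$ gathers the auxiliary unknowns. Its number $m$ of rows is polynomial. We have $\bar a \geq 0$, since $\alpha$ occurs only on the larger side of the inequalities of Definition~\ref{defi_code}.

By Farkas' lemma, a suitable $\bar w$ exists if and only if $\bar r^{\top}(\alpha \bar a + M\lambda - \bar b) \geq 0$ for every extreme ray $\bar r$ of the cone $\{ \bar r \geq 0 \mid \bar r^{\top} N = 0 \}$. An extreme ray is determined by its support, from which it is found by Gaussian elimination. We thus obtain, in exponential time, at most $2^m$ inequalities in $\lambda$ and $\alpha$.

Those with $\bar r^{\top} \bar a = 0$ define a polyhedron $D_C \subseteq \R^V$. The others have the form $\alpha \geq \varphi(\lambda)$ with $\varphi$ affine; let $F_C$ be the set of those functions. It is nonempty whenever $D_C$ is, because~\eqref{eq_C} implies $\alpha \geq -B$. Hence $C$ enforces $\alpha$ under $\lambda$ if and only if $\lambda \in D_C$ and $\alpha \geq \max_{\varphi \in F_C} \varphi(\lambda)$. Theorem~\ref{thm_code} gives the formula, and there are at most exponentially many codes to process.
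\end{proof}

\section{Proof of Theorem~\ref{thm_np}} \label{pf_np}

\noindent\textbf{Theorem~\ref{thm_np}.} \emph{In mean-payoff games, for rational $\epsilon \geq 0$, the least $\epsilon$-fixed point is computable in exponential time. The $\epsilon$-SPE constrained existence problem is in NP, hence decidable in exponential time.}

\begin{proof}
A \emph{certificate} is a set $U \subseteq V$ together with, for each $v \in U$, a penal code $C_v$ from $v$ against the owner of $v$. Set $\lambda = +\infty$ outside $U$, and treat the values of $\lambda$ on $U$ as real unknowns. The \emph{system of the certificate} states that each $C_v$ enforces $\lambda(v) + \epsilon$ under $\lambda$, with separate auxiliary unknowns for each $v$. It is a linear system of polynomial size.

\begin{itemize}
\item \emph{The $\epsilon$-fixed points are the requirements that solve the system of some certificate.}

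For such a solution, the inequality $\nego(\lambda)(v) \leq \lambda(v) + \epsilon$ holds on $U$ by Theorem~\ref{thm_code}, and trivially outside $U$. Conversely, an $\epsilon$-fixed point $\lambda$ never takes the value $-\infty$, because $\lambda + \epsilon \geq \nego(\lambda) \geq -B$. Let $U$ be the set where it is finite. For $v \in U \cap V_i$, Corollary~\ref{cor_steady} gives $\bsigma \in \lRat_i(v)$ with $\best_i(\bsigma) \leq \lambda(v) + \epsilon$, and Theorem~\ref{thm_code} gives the code $C_v$.

\item \emph{Computing $\lambda^*$.}

For each certificate with $v \in U$, minimize $\lambda(v)$ subject to its system. By the previous point, $\lambda^*(v)$ is the least of those optima, or $+\infty$ if none of the systems is feasible. This requires exponentially many linear programs, each solved in polynomial time~\cite{Sch86}.

\item \emph{Membership in NP.}

Guess a certificate and a zone $(W,K)$ with $v_0 \in W \subseteq U$. Using~\eqref{eq_flows}, add to the system of the certificate the constraints that an unknown vector $\bz$ is $\lambda$-acceptable in $(W,K)$ and that $\bar\beta \leq \bz \leq \bar\gamma$. Accept if the resulting system is feasible, which is tested in polynomial time.

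If it is feasible, then $\lambda$ is an $\epsilon$-fixed point, and Lemma~\ref{lm_zone}(ii) gives a $\lambda$-consistent play from $v_0$ with outcome $\bz$. That play is $\lambda^*$-consistent, so it is the play of an $\epsilon$-SPE by Theorem~\ref{thm_spe} and Corollary~\ref{cor_steady}.

Conversely, let $\xi$ be the play of an $\epsilon$-SPE from $v_0$ with $\bar\beta \leq \mu(\xi) \leq \bar\gamma$. It is $\lambda^*$-consistent by Theorem~\ref{thm_spe}; in particular, $\lambda^*$ is finite on $\Occ(\xi)$. Guess a certificate for $\lambda^*$ and the zone of $\xi$. By Lemma~\ref{lm_zone}(i), the system has a solution with $\lambda = \lambda^*$ and $\bz = \mu(\xi)$. \qedhere
\end{itemize}
\end{proof}

\end{document}
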